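# How Many Shuffles Does Byzantine-Robust Bucketing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucketing defends distributed learning by averaging the workers' messages in random groups of size $s$ before aggregating them. With a fraction $\delta$ of Byzantine workers and heterogeneity $\zeta^2$, it reaches the optimal error $O(\delta\zeta^2)$, but it draws a new partition in every round. We determine how far this reshuffling can be reduced. If the server sees only bucket sums from $R$ data-independent partitions, the optimal error floor is $\Theta(\delta\zeta^2(1+s/R))$. For the standard choice $s=\Theta(1/\delta)$, this makes $\Theta(1/\delta)$ partitions necessary and sufficient. The upper bound is deterministic. The lower bound holds for every server and any number of rounds, even if the partitions are random, secret, and drawn after the data are fixed. When random partitions are announced in advance, a new attack forces the same error, for a wide range of $R$, on a strongly convex objective with polynomial condition number.

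## 1 Introduction

Karimireddy, He and Jaggi (2022) introduced bucketing for Byzantine-robust learning on heterogeneous data. They proved that it drives the squared gradient norm down to $O(\delta\zeta^2)$, and that no algorithm does better. Their server needs only the sum of each bucket, which makes the method a natural partner for secure or hierarchical aggregation.

In these settings reshuffling is expensive. New groups need new keys or routes, and sums over many different groups can expose individual updates (So et al., 2023). One would prefer to draw a few partitions and reuse them. This looks safe, because at any fixed model a single random partition already gives the optimal error. However, the model produced by training depends on the partitions. We show that this dependence can remove the entire benefit of randomness, whatever the server does.

Our contributions are as follows.

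- We design a *steering attack* on partitions announced in advance. For $s=\Theta(1/\delta)$, it forces error $\Omega(\zeta^2/R)$ against $R$ uniformly random partitions whenever $s\gtrsim R^{1+\eta}\log n$, for any fixed $\eta>0$. The objective is strongly convex with polynomial condition number.
- We give a fixed schedule of $R$ partitions with worst-case error $O(\delta\zeta^2(1+s/R))$.
- We prove a matching lower bound for all $R$, which also covers secret partitions. If partitions are designed adaptively from past messages, $\Omega(\min\{\sqrt s,\delta n\})$ of them are still needed for the optimal floor.
- We show that the number of partitions also determines when overparameterization gives exact convergence.

**Setup and notations.** There are $n$ workers. A set $\mathcal B$ of at most $q=\delta n$ of them is Byzantine, where $1\le q<n/2$. The rest form the good set $\mathcal G$, and $\mathbb E_{\mathcal G}$ denotes the average over $i\in\mathcal G$. The objective is $f=\mathbb E_{\mathcal G}f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth, $f(0)-\inf f\le F$, and
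$$
\mathbb E_{\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\qquad\text{for all }x. \tag{1}
$$
A *partition* splits $[n]$ into $M=n/s$ buckets of size $s$. We write $\theta=\delta s$ and assume $\theta<1/2$. The letters $c,C$ denote small and large positive constants.

The server keeps a list of groups $S\subseteq[n]$. In each of $T$ rounds it broadcasts a point $x$ and receives the sum of the messages of every listed group. Good workers send $\nabla f_i(x)$. Finally the server outputs $\hat x$. Its computation and randomness are unrestricted, and it must work in every dimension.

An algorithm has *rank $m$* if the indicator vectors of its groups span at most $m$ dimensions. It has *$p$ phases* if it chooses the list at the start and extends it at most $p-1$ times, using everything it has seen. Thus $R$ partitions have rank $Rn/s$. Partitions chosen independently of the messages are called *oblivious*. They need only one phase, since they can all be drawn at the start.

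**Byzantine attack model.** The good functions and the set $\mathcal B$ are fixed before the server draws any randomness. Attackers collude and know the good functions. In the upper bound they may send anything, including different messages to different groups. In the lower bounds each attacker reports the gradients of one fixed function.

## 2 Related work

**Error floors.** The $\Omega(\delta\zeta^2)$ bound of Karimireddy et al. (2022) was refined by Allouah et al. (2023b). Shi et al. (2025) and Ruan et al. (2026) prove tight bounds for methods built on a black-box robust aggregator. None of these results accounts for the number of partitions. Our bound is larger than $\delta\zeta^2$ by the factor $s/R$ and applies to all algorithms that use the bucket sums.

**Bucketing.** Allouah et al. (2023a) observe that a single partition gives no worst-case variance reduction. Their remedy, nearest neighbor mixing, needs the individual messages. The observation concerns an unfavorable pairing of data and partition, so it says nothing about the expected error of a random partition. Velicheti et al. (2021) combine secure sums with repeated reclustering, and Yang and Li (2021) use groups that are rarely reassigned. Expanders have been used to assign redundant data to workers (Raviv et al., 2018; Konstantinidis and Ramamoorthy, 2021). Our upper bound uses the same spectral idea without replicating data.

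**Techniques.** A gap between fixed-input and all-input guarantees is familiar for linear sketches (Cohen et al., 2009; Hardt and Woodruff, 2013), and the trace argument in Lemma 1 follows the former work. There, the adversary chooses inputs that depend on the sketch. Here the good functions are fixed in advance and the server chooses where to evaluate them. The steering attack combines the many hinge functions of Feldman (2016) with a fingerprinting argument (Dwork et al., 2015). The general lower bound adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023).

## 3 Attacks against reused partitions

Let $W\subseteq\mathbb R^n$ be the span of the all-ones vector $\mathbf 1$ and the indicators of the listed groups.

### 3.1 Gradients that group sums cannot see

**Example.** Take one partition, and suppose that the good workers who share a bucket with an attacker all have an extra gradient $g$. The attackers can cancel it. The server then misses a term of order $\theta g$ in $\nabla f$, while the heterogeneity is only of order $\theta\|g\|^2$.

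The next lemma extends this example to any list of groups.

**Lemma 1 (Keys).** *Let $\mathbf 1\in W$ and $\dim W\le m+1$, and let $P$ be the orthogonal projector onto $W$. Draw a batch $j_1,\dots,j_k$ independently and uniformly from $[n]$, put $b=\sum_\ell e_{j_\ell}$, and define the key $v=\frac nk(Pb-b)$. Then $v\perp W$ and $\|v\|_\infty\le n$.*

*Given $V>0$, say that the batch fits $W$ if $\|\frac nkPb-\mathbf 1\|^2\le nV^2$. This fails with probability at most $m/(kV^2)$. If the batch fits, then every set $\mathcal G$ of at least $n-q$ workers that avoids it satisfies*
$$
\mathbb E_{\mathcal G}(v_i-1)^2\le2V^2,\qquad|\mathbb E_{\mathcal G}v_i-1|\le2\sqrt\delta\,V .
$$

If every worker $i$ adds $v_ig$ to its message, no group sum changes, yet the good mean moves by about $g$. The difficulty is that the key depends on $W$, while the good functions must not.

### 3.2 Steering attack

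We place one *trap* in the good functions for every possible $W$. Each trap lies along its own secret direction, and worker $i$ holds it with the weight given by the corresponding key. Once the attackers learn $W$, they disguise the direction of the matching trap as their own local data. A server that uses their data enters that trap and cannot see it.

The server could escape by isolating a few workers and listening only to them. Preventing such isolation is the purpose of aggregating in groups, and we formalize it as follows.

**Definition 1.** $W$ is *$(t,\tau_0)$-spread* if every $w\in W$ with $\sum_iw_i\ge1/2$ has at least $t$ entries of absolute value at least $\tau_0$.

**Theorem 1.** *Fix $\beta>0$, on which $c,C$ may depend. Let $q\le m\le cn$ and $0<\tau_0\le1$. Consider a one-phase algorithm of rank $m$ whose list is announced before training and whose span $W$ is $(\beta/\delta,\tau_0)$-spread with probability at least $1/2$. For all $\mu,\zeta>0$ and all $T$, there is an instance satisfying (1) on which*
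$$
\mathbb E\|\nabla f(\hat x)\|^2\ge c\,\frac qm\,\zeta^2 .
$$
*The objective $f$ is $\mu$-strongly convex, $L/\mu\le Cn^{3/2}/\tau_0$, $F\le C\zeta^2/\mu$, and $d=\mathrm{poly}(n,1/\tau_0,\log T)$. The individual $f_i$ need not be convex.*

A single partition is always $(s,\frac1{2n})$-spread. Random partitions remain spread when there are many of them.

**Lemma 2 (Random partitions are spread).** *For each $\eta>0$ there is $C_\eta$ such that, if $s\ge C_\eta R^{1+\eta}\log n$, the span of $R$ independent uniform partitions is $(s/100,n^{-C_\eta})$-spread with probability at least $1/2$.*

**Remark 3.** For the standard bucket size, say $1/10\le\theta<1/2$, we have $q/m=\theta/R$. Theorem 1 and Lemma 2 then give error $\Omega(\zeta^2/R)$ with a polynomial condition number. With one partition the error is $\Omega(\zeta^2)$, however small $\delta$ is.

## 4 Constructing a robust aggregator from fixed partitions

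The attack exploits the low rank of the schedule. We now show that a well-chosen deterministic schedule makes full use of its rank.

**Lemma 4 (Fixed partitions reduce variance).** *For all $R,s,M$ there are $R$ partitions such that every $z\in\mathbb R^n$ with $\sum_iz_i=0$ satisfies*
$$
\frac1{RM}\sum_{\text{buckets }S}\Big(\frac1s\sum_{i\in S}z_i\Big)^2\le2\Big(\frac1R+\frac1s\Big)\frac{\|z\|^2}n .
$$

> **Algorithm 1: Aggregation with fixed partitions**
> 1. Receive the $RM$ bucket means for the partitions of Lemma 4.
> 2. In each coordinate, find the $(1-\theta)RM$ values of smallest variance and output their mean.

Step 2 is the least trimmed squares estimator (Rousseeuw, 1984), which can be computed by sorting.

**Theorem 2.** *For all good inputs $x_i$, with mean $\bar x$, and all attacks, the output $\hat g$ of Algorithm 1 satisfies*
$$
\|\hat g-\bar x\|^2\le\kappa\,\mathbb E_{\mathcal G}\|x_i-\bar x\|^2,\qquad\kappa=\frac{16\,\delta}{1-2\theta}\Big(1+\frac sR\Big).
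$$

**Remark 5.** Algorithm 1 does not need to know the variance. It is therefore an agnostic robust aggregator in the sense of Karimireddy et al. (2022), and can be used with their worker momentum when gradients are stochastic. Its cost is that each worker contributes to $R$ sums per round.

## 5 Robust non-iid optimization with few partitions

### 5.1 Convergence rates

Consider the more general condition
$$
\mathbb E_{\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+B^2\|\nabla f(x)\|^2. \tag{2}
$$
Run $x^{t+1}=x^t-\hat g^t/L$ from $x^0=0$ using Algorithm 1. Smoothness gives
$$
f(x^{t+1})\le f(x^t)-\tfrac1{2L}\|\nabla f(x^t)\|^2+\tfrac1{2L}\|\hat g^t-\nabla f(x^t)\|^2 .
$$
If $\kappa B^2<1$, summing and applying Theorem 2 yields
$$
\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\frac{\kappa\zeta^2+2LF/T}{1-\kappa B^2}. \tag{3}
$$

### 5.2 Lower bounds for secret and adaptive partitions

A server might try to beat (3) by hiding its partitions, by isolating some workers, or by redesigning its groups during training. The next bound covers all three.

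**Theorem 3.** *Let $2p-1\le q$ and $pm\le cn$. For all $L,F,\zeta>0$, all $T$, and every algorithm of rank $m$ with $p$ phases, there is an instance with*
$$
\mathbb E_{\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\min\Big\{\zeta^2,\ \frac{Cpm}q\|\nabla f(x)\|^2\Big\}\qquad\text{for all }x
$$
*on which*
$$
\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\Big\{\frac{q\,\zeta^2}{pm},\ 2^{-Cnm}LF\Big\}.
$$
*The attackers need no information about the groups.*

Define the *error floor* as the best limiting guarantee under (1) that does not depend on $L$, $F$ or the dimension:
$$
\mathcal E(R)=\sup_{L,F}\ \inf_{T,\ \text{algorithm}}\ \sup_{\text{instance, attack}}\mathbb E\|\nabla f(\hat x)\|^2 .
$$
The infimum is over algorithms that use $R$ oblivious partitions. The floor $\Theta(\delta\zeta^2)$ of Karimireddy et al. (2022) is a guarantee of this kind.

**Corollary 6 (Optimal floor).** *If $\theta$ is bounded away from $1/2$, then for every $R\ge1$,*
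$$
\mathcal E(R)=\Theta\big(\delta\zeta^2(1+s/R)\big).
$$

*Proof.* For the upper bound, use (3) with $B=0$ and output a random iterate. For $R\le cs$, apply Theorem 3 with $p=1$ and $m=Rn/s$. For $R>cs$, use the bound $\mathbb E\|\nabla f(\hat x)\|^2=\Omega(\delta\zeta^2)$, which Karimireddy et al. (2022) prove for all algorithms under (1). ∎

**Remark 7 (Adaptive partitions).** If each partition is designed from past messages, take $p=R$. For $R\le\min\{q/2,c\sqrt s\}$ the floor is $\Omega(\delta s\zeta^2/R^2)$. Reaching $O(\delta\zeta^2)$ therefore requires $R=\Omega(\min\{\sqrt s,q\})$.

### 5.3 Overparameterization does not remove the need to shuffle

Suppose (2) holds with $\zeta=0$. With fresh shuffles and $s=\Theta(1/\delta)$, Karimireddy et al. (2022) obtain exact convergence for $B^2\le c/\delta$.

Now allow $R\le cs$ oblivious partitions, with $\theta$ bounded away from $1/2$. By (3), the error tends to zero if $B^2\le cR/\theta$. By Theorem 3, if $B^2\ge CR/\theta$, the worst-case error stays bounded away from zero as $T\to\infty$, for every $L,F>0$. For the standard bucket size, the threshold for exact convergence thus drops to $B^2=\Theta(R)$.

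## 6 Conclusion

In a single round, one random partition is optimal. Over a training run, the error floor is determined by the total number of oblivious partitions, and randomness improves it by at most a constant factor.

Two questions remain open. First, for secret partitions our construction reaches the floor only when $LF/\zeta^2$ is exponentially large. We prove a polynomial-scale version only for announced, spread schedules. Second, we do not know whether the bound for adaptive partitions is tight.

## Appendix A: Analysis of the steering attack

**Common notation.** Let $\mathcal W$ be the family of subspaces spanned by $\mathbf 1$ and at most $m$ vectors from $\{0,1\}^n$. Then $|\mathcal W|\le2^{nm}$.

Let $\psi(t)=\sin^2(\pi(t-\frac12))$ on $[\frac12,1]$, with $\psi=0$ below this interval and $\psi=1$ above it. Its derivative is Lipschitz, with $0\le\psi'\le\pi$ and $(\psi')^2\le4\pi^2\psi$. The cutoff $\chi_\varrho(x)=1-\psi(\|x\|/(2\varrho))$ equals $1$ for $\|x\|\le\varrho$, vanishes for $\|x\|\ge2\varrho$, and has gradient norm at most $\pi/(2\varrho)$.

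### A.1 Supporting lemmas

*Proof of Lemma 1.* We have $v=-\frac nk(I-P)b\perp W$ and $\|v\|\le\frac nk\|b\|\le n$.

Put $J=\mathbf 1\mathbf 1^\top/n$ and $\Delta=\frac nkPb-\mathbf 1=\frac nk(P-J)b$. The vectors $(P-J)e_{j_\ell}$ are independent and centered, with mean squared norm $\operatorname{tr}(P-J)/n\le m/n$. Hence $\mathbb E\|\Delta\|^2\le nm/k$, and Markov's inequality gives the probability bound.

Suppose the batch fits. On $\mathcal G$ we have $v_i-1=\Delta_i$, and $|\mathcal G|\ge n/2$, which gives the first estimate. Since $\Delta\perp\mathbf 1$,
$$
\Big|\sum_{i\in\mathcal G}\Delta_i\Big|=\Big|\sum_{i\notin\mathcal G}\Delta_i\Big|\le\sqrt{qn}\,V,
$$
which gives the second. ∎

*Proof of Lemma 2.* Take $w\in W$ with $\sum_iw_i\ge1/2$. Write $w=a\mathbf 1+\sum_r\lambda_r$, where $\lambda_r$ is constant on the buckets of partition $r$ and has $0$ as a median. Let $\Lambda=\max_r\|\lambda_r\|_\infty$, so that $|a|+R\Lambda\ge1/(2n)$.

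If $|a|\ge2R\Lambda$, every entry of $w$ has absolute value at least $1/(6n)$, and we are done. Otherwise $\Lambda\ge1/(6Rn)$. Divide $w$ by $\Lambda$, so that $\Lambda=1$ and $|a|\le2R$.

*Choosing a scale.* Let $K(\alpha)$ be the maximum over $r$ of the number of buckets on which $|\lambda_r|\ge\alpha$. Put $\Gamma=(10R)^\eta$. Since $K(1)\ge1$ and $K\le M$, there is an integer $0\le j\le\log M/\log\Gamma$ for which $\alpha=(10R)^{-j-1}$ satisfies
$$
K(\alpha)\le\Gamma k,\qquad\text{where }k:=K(10R\alpha)\ge1 .
$$
Note that $\alpha\ge M^{-1/\eta}/(10R)$. It suffices to rule out, simultaneously for all $w$, that fewer than $s/100$ entries have $|w_i|\ge\alpha$. Suppose this happens.

*Predicting one partition from the others.* After possibly negating $w$, some partition $r$ has $\ell=\lceil k/2\rceil$ buckets on which $\lambda_r\ge10R\alpha$. Round $a$ and the values of each $\lambda_{r'}$, $r'\ne r$, toward zero to multiples of $\alpha$. Summing the rounded terms gives a vector $y$ with $\|y-(w-\lambda_r)\|_\infty\le R\alpha$. Let $H=\{i:y_i\le-5R\alpha\}$.

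A worker with $|w_i|<\alpha$ lies in $H$ if it belongs to one of the $\ell$ buckets. It lies outside $H$ if $\lambda_r(i)\le0$. Hence $|H|\le0.6n$, while $H$ contains at least $99\%$ of the members of the $\ell$ buckets.

*Union bound.* For a given $k$, record $r$, $j$, the labels of the $\ell$ buckets, the rounded $a$, and the positions and values of the at most $R\Gamma k$ nonzero rounded coefficients. There are at most $\exp(C'_\eta R\Gamma k\log n)$ such records.

A record and the other $R-1$ partitions determine $H$. The union of the $\ell$ buckets is an independent uniform set of size $\ell s$. If $|H|\le0.6n$, Hoeffding's inequality for sampling without replacement bounds the probability of a $99\%$ overlap by $e^{-0.3\ell s}\le e^{-0.15ks}$. For $C_\eta$ large, the sum over all records and all $k\ge1$ is at most $1/2$. ∎

### A.2 Proof of Theorem 1

**Construction.** Put
$$
p_0=\frac{1-e^{-\beta}}4,\quad V^2=\frac{4m}{p_0q},\quad\tau=\frac{\tau_0}{4\sqrt n},\quad\gamma=\frac{\tau^2}{400},\quad d=\Big\lceil\frac{C(nm+\log T)}{\tau^4}\Big\rceil .
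$$
Let $\epsilon=c_1/V$ for a small absolute constant $c_1\le1/8$. Since $q\le m\le cn$, we have $V\ge1$ and $2\sqrt\delta V\le1/2$.

Draw a batch of size $q$, and let $\mathcal B$ be the set of its members. If the batch fits $U\in\mathcal W$, let $v^U$ be the key for $U$ divided by its mean over $\mathcal G$. Otherwise let $v^U=\mathbf 1$. By Lemma 1, in both cases
$$
\mathbb E_{\mathcal G}v_i^U=1,\qquad\mathbb E_{\mathcal G}(v_i^U)^2\le25V^2,\qquad\|v^U\|_\infty\le2n .
$$

Draw $u$, $(\xi_i)_{i\in\mathcal G}$ and $(\omega_U)_{U\in\mathcal W}$ independently from $\mathcal N(0,I/d)$. Define
$$
y_U=\langle x,\omega_U\rangle,\quad z_U=\operatorname{sign}(y_U)(|y_U|-\tau)_+,\quad N=\sqrt{\tau^2+\|z\|^2},\quad g_U=\frac{z_U^2}{\tau+N},
$$
and
$$
f_i(x)=\tfrac12\|x-u-\xi_i\|^2+\epsilon\,\chi_4(x)\sum_Uv_i^Ug_U(x). \tag{4}
$$
The function $\Psi=\sum_Ug_U=N-\tau$ is convex and nonnegative. With $x^\star=u+\mathbb E_{\mathcal G}\xi_i$,
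$$
f(x)=\tfrac12\|x-x^\star\|^2+\epsilon\chi_4(x)\Psi(x)+\text{const}.
$$

Below, an event is *negligible* if its probability can be made an arbitrarily small constant by increasing $C$ in the definition of $d$.

**Step 1: the instance is valid.** Let $E$ be the event that the Gram matrix of the vectors just drawn is within $\gamma$ of the identity in each entry. Each entry fails with probability at most $2e^{-cd\gamma^2}$, so the complement of $E$ is negligible. Assume $E$ in this step.

Suppose $\|x\|\le9$ and $k$ indices have $|y_U|\ge\tau$. Pairing $x$ with the signed sum of these $\omega_U$ gives $k^2\tau^2\le81(k+k^2\gamma)$. Hence $k\le162/\tau^2$ and $k\gamma\le1/2$. Near $x$, the traps therefore involve only vectors whose Gram matrix has spectrum in $[1/2,3/2]$. In particular, $\Psi$ and $\|\nabla\Psi\|$ are $O(1)$ on this ball.

The function $Q_i(z)=\sum_Uv_i^Ug_U$ has Hessian norm $O(n/\tau)$. It is even in each coordinate, so its gradient with respect to $y$ equals $\nabla Q_i(z)$. Since $y\mapsto z$ is $1$-Lipschitz, $f_i$ is $O(n/\tau)$-smooth.

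Direct differentiation gives $\sum_U|\partial g_U/\partial z_{U'}|\le3|z_{U'}|/N$. By Minkowski's inequality over $\mathcal G$,
$$
\mathbb E_{\mathcal G}\|\nabla Q_i\|^2\le225V^2,\qquad\mathbb E_{\mathcal G}Q_i^2\le25V^2\Psi^2 .
$$
The heterogeneity is thus $O(1+\epsilon^2V^2)=O(1)$ everywhere.

Convexity of $\Psi$ gives $\nabla^2(\chi_4\Psi)\succeq-O(1)I$ almost everywhere, so $f$ is $\frac12$-strongly convex for small $c_1$. Since $|\langle x^\star,\omega_U\rangle|\le2\gamma<\tau$, we have $\Psi(x^\star)=0$, and $x^\star$ is the minimizer. Also $f(0)-f(x^\star)=O(1)$. Finally, $n\ge1/c$ is large, so $\|x^\star-u\|^2\le1/|\mathcal G|+\gamma\le1/64$.

We claim that
$$
\|\nabla f(x)\|\ge\epsilon/2\quad\text{if }\|x-u\|>\tfrac14\ \text{ or }\ |y_U|\ge2\tau\text{ for some }U. \tag{5}
$$
In the first case, strong convexity gives $\|\nabla f(x)\|\ge1/16$. Otherwise $\chi_4=1$ near $x$, and $\nabla f=x-x^\star+\epsilon\nabla\Psi$. By convexity, $\langle\nabla\Psi,x-x^\star\rangle\ge0$. Since $\|z\|\ge\tau$,
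$$
\|\nabla f\|\ge\epsilon\|\nabla\Psi\|\ge\epsilon\|z\|/(\sqrt2N)\ge\epsilon/2 .
$$

**Step 2: the attack is invisible.** On learning $W$, the attackers draw independent uniform signs $\sigma_j$. They then draw $(\xi_j)_{j\in\mathcal B}$ from the product of $\mathcal N(0,I/d)$ distributions, conditioned on
$$
|\mathcal B|^{-1/2}\sum_{j\in\mathcal B}\sigma_j\xi_j=\omega_W . \tag{6}
$$
They report the gradients of (4).

Condition on the server's coins, the batch and the signs. Since $\omega_W\sim\mathcal N(0,I/d)$, the vectors $u,\xi_1,\dots,\xi_n$ and $(\omega_U)_{U\ne W}$ are again independent $\mathcal N(0,I/d)$.

Define the *ideal run* by answering all queries with only the quadratic part of (4). It depends only on the coins, on $u$, and on the matrix $\Xi$ with rows $\xi_i$. Given the coins, $(u,\Xi)$ is independent of the batch, the signs and $(\omega_U)_{U\ne W}$. The probability that some ideal query of norm at most $8$ has $|y_U|\ge\tau$ for some $U\ne W$ is therefore at most $2T|\mathcal W|e^{-d\tau^2/128}$, which is negligible.

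Outside this event, only trap $W$ can contribute to a message. If the batch fits $W$, this contribution cancels in every group sum because $v^W\perp W$. By induction on the rounds, the real and ideal runs then coincide.

**Step 3: the output is trapped.** Let $\hat x$ be the ideal output, and let $P$ project onto $W$. Given the coins, $\hat x$ is a function of $\mathbf 1u^\top+P\Xi$. Both $(I-P)\Xi$ and $\sum_i\xi_i-u$ are uncorrelated with this Gaussian matrix, and hence independent of it. By Markov's inequality, outside a negligible event,
$$
\|(I-P)\Xi\hat x\|\le\frac{\tau_0}4\|\hat x\|,\qquad\Big|\Big\langle\hat x,\sum_i\xi_i-u\Big\rangle\Big|\le\frac{\|\hat x\|}{10},\qquad\big|\|u\|^2-1\big|\le\gamma .
$$

Suppose these bounds hold, $W$ is spread, and $\|\hat x-u\|\le1/4$. Then $\|\hat x\|\le2$ and $\langle\hat x,u\rangle\ge0.7$. The entries of $P\Xi\hat x\in W$ sum to $\sum_i\langle\hat x,\xi_i\rangle\ge1/2$. By spreadness, at least $\beta/\delta$ workers satisfy $|\langle\hat x,\xi_i\rangle|\ge\tau_0/2$.

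The batch is independent of this set of workers, so it contains one of them with probability at least $1-e^{-\beta}$. Given all other signs, at least one of the two signs of that worker makes $|\langle\hat x,\omega_W\rangle|\ge\tau_0/(2\sqrt n)=2\tau$, by (6).

Thus the ideal output meets a condition of (5) with probability at least $p_0$, up to negligible terms. The batch fails to fit $W$ with probability at most $p_0/4$. So, with probability at least $p_0/2$, the event $E$ holds and the real output has $\|\nabla f(\hat x)\|\ge\epsilon/2$.

The batch and the good functions are independent of the server's coins. By averaging, we can fix them, within $E$, so that $\mathbb E\|\nabla f(\hat x)\|^2\ge p_0\epsilon^2/8\ge cq/m$. Replacing $f_i(x)$ by $\frac{a^2}{2\mu}f_i(2\mu x/a)$ with $a=c\zeta$ completes the proof. ∎

## Appendix B: Robustness of fixed partitions

*Proof of Lemma 4.* Hall, Puder and Sawin (2018, Corollary 1.3) prove the following. For every $M$, every finite connected bipartite graph has an $M$-fold covering whose new eigenvalues are bounded in absolute value by the spectral radius of its universal covering tree.

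Apply this to $K_{R,s}$, for which that radius is at most $\sqrt R+\sqrt s$. Regard the $sM$ vertices above one side as workers and the $RM$ vertices above the other as buckets. The $M$ buckets above a given vertex form a partition.

The old eigenvalues are $\pm\sqrt{Rs}$ and $0$, and the nonzero ones have eigenvectors that are constant on each side. The incidence matrix $A$ therefore satisfies $\|Az\|^2\le2(R+s)\|z\|^2$ for $z\perp\mathbf 1$. Divide by $RMs^2=Rsn$. ∎

*Proof of Theorem 2.* Both sides add over coordinates, so assume $d=1$. Define the *ideal* bucket means by letting every attacker send $\bar x$. Their mean is $\bar x$. By Lemma 4, their variance $\nu$ is at most $2(1/R+1/s)\,\mathbb E_{\mathcal G}(x_i-\bar x)^2$.

For a nonempty subfamily $Y$ of a finite family of numbers $X$, Cauchy–Schwarz gives
$$
(\operatorname{mean}Y-\operatorname{mean}X)^2\le\frac{|X\setminus Y|}{|Y|}\operatorname{Var}X . \tag{7}
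$$

At most $Rq=\theta RM$ buckets contain an attacker. Choose a family $X_0$ of exactly $(1-\theta)RM$ clean buckets, and let $X_1$ be the family selected by the algorithm. Then
$$
\operatorname{Var}X_1\le\operatorname{Var}X_0\le\nu/(1-\theta)\le2\nu .
$$
The intersection $Y=X_0\cap X_1$ has $|Y|\ge(1-2\theta)RM$ and $|X_1\setminus Y|\le\theta RM$. Apply (7) once with the ideal family and once with $X_1$. Both $(\operatorname{mean}Y-\bar x)^2$ and $(\operatorname{mean}Y-\hat g)^2$ are at most $2\theta\nu/(1-2\theta)$. Hence $(\hat g-\bar x)^2\le8\theta\nu/(1-2\theta)$, which is the claim. ∎

## Appendix C: Lower bound for secret and adaptive groups (proof of Theorem 3)

The objective is a chain with a link for every possible span. The server cannot see the link that belongs to its own span, and so cannot pass it. A new phase may expose that link, so we repeat the chain with independent batches of attackers.

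**Construction.** Put $k=\lfloor q/(2p-1)\rfloor\ge q/(4p)$ and $V^2=4m/k\le16pm/q$. Since $pm\le cn$, we may assume $66\sqrt\delta V\le1/10$. Draw $2p-1$ independent batches of size $k$, and let $\mathcal B$ be their union.

Number the pairs $(r,U)\in[2p-1]\times\mathcal W$ lexicographically as $j=1,\dots,D$. For $j=(r,U)$, let $v^j$ be the key of batch $r$ for $U$ if that batch fits $U$. Otherwise let $v^j=\mathbf 1$.

Put $\varrho=50\sqrt D$ and $d'=256\varrho^2(T+1)$. Work in $(\mathbb R^{d'})^D$, and draw an independent uniform unit vector $u_j$ in each block $j$. Write $y_j=\langle x,u_j\rangle$, $y_0=1$, $\phi=1+\tanh$ and $\chi=\chi_\varrho$. Define
$$
\Phi=\frac{\|x\|^2}{10}-\chi\sum_{j=1}^D\psi(y_{j-1})\phi(y_j),\qquad g_j=\chi\,\psi(y_{j-1})\phi(y_j)\prod_{l\ge j}\big(1-\psi(2y_l)\big),
$$
$$
f_i=\Phi-\sum_j(v_i^j-1)g_j .
$$
All workers, including the attackers, report $\nabla f_i$.

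**Step 1: the gradient is large before the end of the chain.** We show that
$$
\|\nabla\Phi(x)\|\ge1/5\quad\text{if }\|x\|\ge\varrho\text{ or }y_D<1. \tag{8}
$$
The sum in $\Phi$ lies in $[0,2D]$, and its partial derivatives in $y$ are at most $1+2\pi<8$. If $\|x\|\ge\varrho$, then
$$
\|\nabla\Phi\|\ge\varrho/5-8\sqrt D-\pi D/\varrho\ge1 .
$$
Otherwise $\chi=1$ near $x$. Let $j$ be the first index with $y_j<1$. Then $\psi(y_{j-1})=1$ and $\langle\nabla\Phi,u_j\rangle\le y_j/5-\phi'(y_j)$. This is at most $-1/5$, because $\phi'\ge0.4$ on $[-1,1]$ and $\phi'>0$ everywhere.

**Step 2: the instance is valid.** If $g_j>0$, then $y_l<1/2$ for all $l\ge j$, so every later $g_l$ vanishes. At each point, at most one $g_j$ is therefore positive. The others have zero gradient there, since they are nonnegative.

Write $a_l=\psi(2y_l)\in[0,1]$. The gradient of the product in $g_j$ has squared norm at most
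$$
16\pi^2\sum_la_l\prod_{l'\ne l}(1-a_{l'})\le16\pi^2,
$$
because the sum is the probability of exactly one success in independent trials. Hence $\|\nabla g_j\|\le\pi/\varrho+2\pi+1+8\pi\le33$.

By Lemma 1, $\|\nabla f-\nabla\Phi\|\le66\sqrt\delta V\le1/10$. So $\|\nabla f\|\ge1/10$ on the region in (8). The heterogeneity is at most $2\cdot33^2V^2$. It vanishes unless some $g_j>0$, in which case $y_D<1/2$. Therefore
$$
\mathbb E_{\mathcal G}\|\nabla f_i-\nabla f\|^2\le CV^2\min\{1,\|\nabla f\|^2\}. \tag{9}
$$

Each $g_j/2$ is a product of at most $D+3$ factors with values in $[0,1]$, whose gradients are bounded and Lipschitz with absolute constants. Since $\|v^j\|_\infty\le n$, each $f_i$ is $L_0$-smooth with $L_0=CnD^3$. Also $f(0)-\inf f\le F_0=CD$. Hence $L_0F_0\le2^{Cnm}$.

**Step 3: the server does not reach the end.** For an index $h$, let $f_i^{(h)}$ be $f_i$ with $y_j$ replaced by $0$ for all $j\ge h$. It depends only on $u_1,\dots,u_{h-1}$ and $v^1,\dots,v^h$. On the open set where $y_j<1/4$ for all $j\ge h$,
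$$
f_i-f_i^{(h)}=-v_i^h\,\chi\,\psi(y_{h-1})\big(\phi(y_h)-\phi(0)\big). \tag{10}
$$
For $\|x\|\ge2\varrho$, the two functions have the same gradient.

Define an *ideal run* as follows. At the start of each phase, let $W$ be the span of $\mathbf 1$ and all groups listed so far. Inspect the remaining batches in order until one, say batch $r$, fits $W$. Set $h=(r,W)$, and answer the queries of this phase using $f_i^{(h)}$. If the batches run out, abort.

The history never depends on an uninspected batch. By Lemma 1, each inspection fails with conditional probability at most $1/4$. An abort requires at least $p$ failures among $2p-1$ inspections. By Markov's inequality, it has probability less than $1/2$.

The index $h$ only increases. Conditionally on the history, the vectors $u_j$ with $j\ge h$ thus remain independent and uniform. For a query or output with $\|x\|<2\varrho$, Chebyshev's inequality gives
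$$
\Pr[\,y_j\ge1/4\text{ for some }j\ge h\,]\le16\|x\|^2/d'\le\frac1{4(T+1)} .
$$
With probability at least $1/4$, there is no abort and none of these events occurs. In that case (10) and $v^h\perp W$ show, by induction on the rounds, that the real and ideal runs coincide. The output then has $y_D<1/4$ or $\|\hat x\|\ge2\varrho$, so $\|\nabla f(\hat x)\|\ge1/10$.

By averaging, some fixed choice of the batches and directions gives $\mathbb E\|\nabla f(\hat x)\|^2\ge1/400$.

**Step 4: rescaling.** Replace $f_i(x)$ by $\frac{\epsilon^2L_0}Lf_i\big(\frac{Lx}{\epsilon L_0}\big)$, where
$$
\epsilon^2=\min\Big\{\frac{\zeta^2}{CV^2},\ \frac{LF}{L_0F_0}\Big\}.
$$
The new functions are $L$-smooth, the initial gap is at most $F$, and gradients are multiplied by $\epsilon$. Since $V^2\le16pm/q$, inequality (9) gives the stated heterogeneity bound, and the expected error is at least $\epsilon^2/400$. ∎
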